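\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\XX}{\mathscr{X}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\step}[1]{\smallskip\noindent$\boldsymbol{#1^o}$.}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Estimation under Shift-Invariance in $\ell_p$-Norms:\\ a Phase Transition at $p=4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
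\maketitle

\begin{abstract}
In which norms can a signal obeying an \emph{unknown} linear recurrence of order $s$ be denoised nearly as well as if the recurrence were known? The $\ell_2$-norm is known to be one of them. We show that, with $\Theta(n)$ observations at noise level $\sigma$, the minimax squared error in the normalized $\ell_p$-norm equals
\[
\frac{\sigma^2 s}{n}\,\min\{s,\,n/s\}^{(1-4/p)_+},\qquad 2\le p\le\infty,
\]
up to logarithmic factors. Thus the price of not knowing the recurrence is logarithmic for $p\le 4$ and polynomial for $p>4$. For $p<4$ and $s\le n^{1-\eta}$ we find the exact order, $\sigma^2 s\log(n)/n$. The results hold on the central half of the domain for arbitrary characteristic roots, and on the whole domain for roots on the unit circle, with no separation assumption. We also find that a semidefinite program attains $\sigma^2s^{2-2/p}/n$ up to logarithms, and that for $s\le\sqrt n$ no statistical query algorithm with $n^{o(\log n)}$ queries improves this exponent. In that model, a statistical-computational gap is present for every $2<p<\infty$.
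\end{abstract}

\section{Introduction}

Nemirovski asked how well a solution of an unknown linear difference equation can be recovered from noise. For the mean-squared error, Ostrovskii~\cite{Ost} showed that convex programming recovers it as well as if the equation were known, up to logarithmic factors. A small mean-squared error, however, may conceal rare large excursions. We therefore ask:
\begin{quote}
\emph{For which $p$ does this conclusion remain true when the error is measured in the $\ell_p$-norm? What are the best rate, and the best tractable rate, for the other values of $p$?}
\end{quote}

Let $\Delta$ be the lag operator on two-sided complex sequences, $(\Delta x)_t=x_{t-1}$. For a polynomial $f$ of degree $s$ with $f(0)=1$, the solutions of $f(\Delta)x=0$ form a shift-invariant subspace of dimension $s$. Let $\XX_s$ be the union of all these subspaces. Let $\HH_s\subset\XX_s$ be the union of those for which all roots of $f$ lie on the unit circle $\T$. It contains every sum of $s$ complex sinusoids. Writing $[N]_\pm=\{-N,\dots,N\}$, we observe
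\begin{equation}\label{eq:obs}
y_t=x_t+\sigma\xi_t,\qquad t\in[2n]_\pm,
\end{equation}
where the $\xi_t$ are i.i.d.\ circular complex Gaussians with $\E|\xi_t|^2=1$. As in~\cite{Ost}, we call $[n]_\pm$ the \emph{core} of the domain. For $N\in\{n,2n\}$ and $p\in[2,\infty]$, put
\[
|h|_{N,p}:=\Big(\frac1{2N+1}\sum_{|t|\le N}|h_t|^p\Big)^{1/p},
\qquad
\Risk^\star_{N,p}(X):=\inf_{\widehat x}\,\sup_{x\in X}\,\E\,|\widehat x-x|_{N,p}^2 .
\]

\paragraph{Baseline: interpolation between $\ell_2$ and $\ell_\infty$.}
Suppose first that the subspace is known. The Christoffel filter of~\cite{Ost} then gives an unbiased estimate with variance at most $\sigma^2s/n$ at every point of the core. Hence the risk on the core is $\sigma^2s/n$ for all $p$, up to a logarithm.

For an unknown subspace, the adaptive filtering method of~\cite{JN1,HJNO} was brought in~\cite{Ost} to the rate $\sigma^2s/n$ for $p=2$. Passing from the $\ell_2$-error to the pointwise error, as in~\cite{HJNO}, costs a factor $s$. For $s\le\sqrt n$ this factor is necessary, by the lower bounds for linear functionals of sparse vectors~\cite{CL,CCT}. Interpolation then gives $\sigma^2s^{2-2/p}/n$ on the core. Near the boundary, the passage from $\ell_2$ to $\ell_\infty$ costs $s^2$ (see~\cite{Erd,Zha} and \cite[Sec.~2.2]{Ost}), so the same route gives only $\sigma^2s^{3-4/p}/n$ on the whole domain. Losses with $p>2$ were studied in~\cite{JN2}, but with the complexity of the equation treated as a constant.

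\paragraph{Towards our results.}
Although both endpoints of the interpolation are sharp on the core, the bound between them is not. An error that saturates it resembles a sum of $s$ equally spaced harmonics, each at the noise level. Such a signal is invisible in the periodogram. Its peaks, however, form a level set of a single cosine, and summing the observations over that set reveals it.

A version of this holds in general. If a sequence is a mixture of harmonics of total mass $W$, its peaks of height $u$ are approximately a level set of a sum of $(W/u)^2$ cosines. Scanning all such sets detects the peaks once their number exceeds about $\sigma^2W^2/u^4$. This is where the exponent $4$ comes from. A shift-invariant subspace imposes no bound on amplitudes, and its roots may collide or leave the circle, so we still need to bound $W$ for the estimation error. We do this with the Christoffel filter on the core, and with the spectral factor of its complement near the boundary.

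\subsection{Our results and organization of the paper}

Throughout the paper,
\[
m:=\min\{s,\,n/s\},\qquad \ell:=\log(en).
\]

\begin{theorem}\label{th:main}
Let $1\le s\le n/2$, and let $R_p$ denote either $\Risk^\star_{n,p}(\XX_s)$ or $\Risk^\star_{2n,p}(\HH_s)$. Then
\begin{align*}
c\,\frac{\sigma^2s}{n}\log(en/s)\ \le\ R_p\ &\le\ C_p\,\frac{\sigma^2s}{n}\log(en) &&\text{for } 2\le p<4,\\
c\,\frac{\sigma^2s}{n}\,m^{1-4/p}\ \le\ R_p\ &\le\ C\,\frac{\sigma^2s}{n}\,m^{1-4/p}\log^{7/2}(en) &&\text{for } 4\le p\le\infty.
\end{align*}
Here $c,C>0$ are absolute constants and $C_p$ depends only on $p$. For each class, the upper bounds are attained by one estimator, which depends on neither $p$ nor $\sigma$.
\end{theorem}

For $p=4$ and $s\le\sqrt n$, this improves the baseline by a factor $\sqrt s$ on the core and by a factor $s$ on the whole domain. The estimator involves an exhaustive search. Our second result is evidence that this cannot be avoided.

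\begin{theorem}[Summary of Proposition~\ref{prop:sdp} and Theorem~\ref{th:barrier}]
A semidefinite program attains the risk $O(\sigma^2s^{2-2/p}\ell^3/n)$ on the core. If $n^\eta\le s\le\sqrt n$, any improvement by a factor $s^{\varepsilon}$ solves a detection problem on which $n^{c\log n}$ statistical queries, and polynomials of degree $c\log n$, both fail. Here $c=c(\eta,\varepsilon)>0$.
\end{theorem}

We do not determine the logarithmic factor for $p\ge4$. The computational lower bounds concern the two stated models, not all polynomial-time algorithms.

\paragraph{Sources of the ideas.}
The Christoffel filter is due to~\cite{Ost}. Minimum-distance estimation in a scan norm, and elbows in $L_p$-rates, go back to Nemirovski's work on Sobolev classes~\cite{Nem}, where the scan runs over intervals. The random sampling of harmonics is Maurey's empirical method~\cite{Pis}. It is used in a similar way for margin bounds~\cite{SFBL} and in additive combinatorics~\cite{CLS}. Our minimax lower bound combines independent copies of the sparse mixture argument of~\cite{CL,CCT}.

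\paragraph{Paper organization.}
Section~\ref{sec:ineq} proves the deterministic inequality behind the upper bounds. Section~\ref{sec:stat} states the statistical results, and Section~\ref{sec:proofs} proves them. Appendix~\ref{apx} contains the estimate on the spectral factor.

\subsection{Notation}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. A finitely supported sequence $\psi$ is identified with the Laurent polynomial $\psi(z)=\sum_\tau\psi_\tau z^\tau$, so that $\psi*h=\psi(\Delta)h$. The norms $\|\psi\|_{L^q}$ and the integral $\int_\T$ refer to the uniform probability measure on $\T$. A filter $\psi$ \emph{reproduces} $h$ if $\psi*h=h$.

For an integer interval $J$, we let $h_J$ be the sequence equal to $h$ on $J$ and to zero elsewhere. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ denote the unnormalized inner product and norm on $[2n]_\pm$. The \emph{Wiener norm} of $h$ on an interval $I$ is the minimum over complex measures
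\[
\|h\|_{A(I)}:=\min\Big\{|\nu|(\T):\ h_t=\int z^t\,d\nu(z)\ \text{ for all } t\in I\Big\}.
\]
Standard facts on Fourier series that we use without proof can be found in~\cite{Zyg}.

\section{Norm inequalities for shift-invariant subspaces}\label{sec:ineq}

\begin{definition}
For $k\ge1$, let $\mathcal S_k$ be the family of nonempty sets of the form
\[
S=\Big\{t\in I:\ \sum_{j=1}^k\cos(\omega_jt+\beta_j)>b\Big\},
\]
where $I\subseteq[2n]_\pm$ is an interval and $\omega_j,\beta_j,b$ are real. The \emph{scan norm} of $h$ is
\[
\|h\|_\star:=\sup_{k\ge1}\ \max_{S\in\mathcal S_k}\ \frac{1}{\sqrt{k|S|}}\Big|\sum_{t\in S}h_t\Big|.
\]
\end{definition}

Every interval, including every singleton, belongs to $\mathcal S_1$. Also, $\cos\theta=\int_{-1}^1\mathbf 1\{\cos\theta>b\}\,db-1$. Applying this identity to the real and imaginary parts of $z^t$, we get
\begin{equation}\label{eq:basic}
\max_{|t|\le2n}|h_t|\le\|h\|_\star,
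\qquad
\|h_J\|_{L^\infty}\le6\sqrt{|J|}\,\|h\|_\star\quad\text{for every interval }J\subseteq[2n]_\pm .
\end{equation}
The goal of this section is the following result.

\begin{theorem}\label{th:ineq}
Let $1\le s\le n$. Suppose that either $h\in\XX_s$ and $N=n$, or $h\in\HH_s$ and $N=2n$. Then
\begin{equation}\label{eq:gamma}
|h|_{N,p}^2\le\gamma_p\,\frac sn\,\|h\|_\star^2,
\qquad
\gamma_p:=\begin{cases}C_p,&2\le p<4,\\ C\,m^{1-4/p}\,\ell^{5/2},&4\le p\le\infty.\end{cases}
\end{equation}
\end{theorem}

\subsection{From the Wiener norm to $\ell_4$}

\begin{proposition}\label{prop:l4}
Let $I\subseteq[2n]_\pm$ be an interval and let $h$ be any sequence. Put $W=\|h\|_{A(I)}$ and $\lambda=\|h\|_\star$. Then
\[
\sum_{t\in I}|h_t|^p\le C_p\,|I|^{1-p/4}(W\lambda)^{p/2}\quad(2\le p<4),
\qquad
\sum_{t\in I}|h_t|^4\lesssim(W\lambda)^2\ell^2 .
\]
\end{proposition}

\begin{proof}
We may assume $W>0$. Put $a=(W\lambda)^{1/2}|I|^{-1/4}$. We claim that
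\begin{equation}\label{eq:weak}
\#\{t\in I:\ |h_t|>va\}\lesssim|I|\,v^{-4}\log v\qquad\text{for all }v\ge2.
\end{equation}
On $I$ we have $|h_t|\le\min\{W,\lambda\}\le a|I|^{1/4}$. So both assertions follow by integrating~\eqref{eq:weak} against $pv^{p-1}$ over $2\le v\le|I|^{1/4}$, the levels $v\le2$ contributing at most $|I|(2a)^p$.

\step{1} Put $u=va/2$. Since $h$ can be multiplied by powers of $i$, it suffices to bound the size of $T=\{t\in I:\Re h_t>u\}$. We may assume $u\le W$, as otherwise $T$ is empty.

The polar decomposition of an optimal measure $\nu$ gives a random pair $(\omega,\beta)$ such that $\Re h_t=W\,\E\cos(\omega t+\beta)$ on $I$. Take $k=\lceil128\,W^2u^{-2}\log v\rceil$ independent copies of this pair and set
\[
Y_t=\frac Wk\sum_{j=1}^k\cos(\omega_jt+\beta_j),\qquad
S=\{t\in I:\ Y_t>u/2\},\qquad
Z=\sum_{t\in S}\Big(\Re h_t-\frac u4\Big).
\]
The set $S$ is empty or belongs to $\mathcal S_k$. Hence, for every outcome,
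\begin{equation}\label{eq:Zup}
Z\le\lambda\sqrt{k|S|}-\frac u4|S|\le\frac{\lambda^2k}{u}.
\end{equation}

\step{2} We now bound $\E Z=\sum_{t\in I}(\Re h_t-u/4)\,\Prob\{t\in S\}$ from below. By Hoeffding's inequality, each tail of $Y_t-\Re h_t$ at level $r>0$ has probability at most $e^{-kr^2/(2W^2)}$.

If $t\in T$, then $\Prob\{t\notin S\}\le v^{-16}\le1/3$, so the term is at least $u/2$. If $u/4\le\Re h_t\le u$, the term is nonnegative. If $\Re h_t<u/4$, put $r=u/2-\Re h_t>u/4$. The term is then at least
\[
-re^{-kr^2/(2W^2)}\ \ge\ -\frac u4\,e^{-ku^2/(32W^2)}\ \ge\ -\frac u4\,v^{-4},
\]
because $re^{-kr^2/(2W^2)}$ decreases for $r\ge W/\sqrt k$, and $u/4\ge W/\sqrt k$. Therefore $\E Z\ge\frac u2|T|-\frac u4|I|v^{-4}$. Comparing with~\eqref{eq:Zup} and using $\lambda^2W^2=a^4|I|$, we obtain
\[
|T|\le\frac{2\lambda^2k}{u^2}+\frac{|I|}{2v^4}\lesssim|I|\,v^{-4}\log v. \qedhere
\]
\end{proof}

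\subsection{The Wiener norm on the core}

\begin{lemma}\label{lem:filter}
Let $\psi$ be supported in an interval $K$, and let $I$ be an interval such that $J:=I-K\subseteq[2n]_\pm$. Then
$\|\psi*h\|_{A(I)}\le6\,\|\psi\|_{L^1}\sqrt{|J|}\,\|h\|_\star$.
\end{lemma}

\begin{proof}
For $t\in I$ we have $(\psi*h)_t=(\psi*h_J)_t=\int_\T\psi(z)h_J(z)z^{-t}$. Now apply~\eqref{eq:basic}.
\end{proof}

We recall the Christoffel filter \cite[Prop.~2.1]{Ost}, in a form that also covers repeated roots. Let $\deg f=s\le n$. Choose an $L^2$-orthonormal basis $P_1,\dots,P_{n+1-s}$ of the polynomials of degree at most $n$ that are divisible by $f$. Define
\begin{equation}\label{eq:chr}
\varphi:=1-\frac1{n+1}\sum_j|P_j|^2\quad\text{on }\T.
\end{equation}
This is a filter supported in $[n]_\pm$. For any orthonormal basis of \emph{all} polynomials of degree at most $n$, the sum of squared moduli equals $n+1$ on $\T$. Therefore
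\begin{equation}\label{eq:chr-prop}
0\le\varphi\le1\ \text{ on }\T,\qquad\|\varphi\|_{L^1}=\frac s{n+1}.
\end{equation}
Since $f$ divides the Laurent polynomial $1-\varphi$, the filter $\varphi$ reproduces every solution of $f(\Delta)h=0$. Lemma~\ref{lem:filter} now gives
\begin{equation}\label{eq:Wcore}
\|h\|_{A([n]_\pm)}\le\frac{12\,s}{\sqrt n}\,\|h\|_\star\qquad\text{for all }h\in\XX_s .
\end{equation}

\subsection{The Wiener norm near the boundary}

Near the boundary there is no room for a two-sided filter. It is observed in \cite[Rem.~2.3]{Ost} that the causal spectral factor of $\varphi$ need not be reproducing. We factor $1-\varphi$ instead.

Assume that the roots of $f$ lie on $\T$. By~\eqref{eq:chr}, $(1-\varphi)/|f|^2$ is a nonzero, nonnegative trigonometric polynomial of degree at most $n-s$. Apply the Fej\'er--Riesz theorem to it and multiply the factor by $f$. This gives a polynomial $F$ with no zeros in the open unit disk such that
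\[
\deg F\le n,\qquad f\mid F,\qquad F(0)>0,\qquad|F|^2=1-\varphi\ \text{ on }\T .
\]
Thus $1-F$ is a causal reproducing filter. Its modulus is controlled by~\eqref{eq:chr-prop}, but the phase of $F$ may oscillate far from the roots. The next result, proved in Appendix~\ref{apx}, controls this oscillation uniformly over all configurations of roots.

\begin{proposition}\label{prop:smooth}
For $|\eta|\le\pi$,
\[
\int_\T|F(e^{i\eta}z)-F(z)|\ \lesssim\ \frac s{\sqrt n}\Big(|\eta|+\frac1n\Big)^{1/2}.
\]
\end{proposition}

For $d=1,2,4,\dots$ with $d\le n$, put $I_d:=\{t>n:\ d\le2n+1-t<2d\}$. These intervals partition $(n,2n]$, and $|I_d|\le d$.

\begin{proposition}\label{prop:edge}
For $s\le n$ and $h\in\HH_s$, one has
$\displaystyle\|h\|_{A(I_d)}\lesssim\frac s{\sqrt n}\log(en/d)\,\|h\|_\star$.
\end{proposition}

\begin{proof}
For $1\le D\le n$, let $F^{(D)}$ be the Fej\'er mean of $F$, with coefficients $(1-\tau/D)_+F_\tau$. It has degree less than $D$, and $|F^{(D)}|\le1$ on $\T$. The Fej\'er kernel is $O(\min\{D,1/(D\eta^2)\})$, so Proposition~\ref{prop:smooth} gives
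\begin{equation}\label{eq:fejer}
\|F-F^{(D)}\|_{L^1}\lesssim s/\sqrt{nD}.
\end{equation}
Let $D_j=2^jd$, and let $k$ be the largest index with $D_k\le n$. Put $G_j=F^{(D_j)}$ for $0\le j\le k$, and $G_{k+1}=F$. Since $f\mid F$, the filter
\[
1-F\,\overline{G_0}=(1-|G_0|^2)-\sum_{j=0}^k(G_{j+1}-G_j)\,\overline{G_0}
\]
reproduces $h$. Here the bar denotes conjugation on $\T$.

The first term on the right is supported in $(-d,d)$. Its modulus is at most $\varphi+2|F-G_0|$, so its $L^1$-norm is $O(s/\sqrt{nd})$. The $j$th term of the sum is supported in $(-d,\min\{2D_j,n\}]$, and by~\eqref{eq:fejer} its $L^1$-norm is $O(s/\sqrt{nD_j})$.

Apply Lemma~\ref{lem:filter} to each term with $I=I_d$. The interval $J$ lies in $[2n]_\pm$. Its length is at most $4d$ for the first term and at most $4D_j$ for the $j$th. Hence each of the $k+2$ terms contributes $O(s\|h\|_\star/\sqrt n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ineq}}

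Normalize $\|h\|_\star=1$. When $N=2n$, split the domain into the core, the intervals $I_d$, and their mirror images. Time reversal preserves $\HH_s$ and the scan norm, so Proposition~\ref{prop:edge} applies to the mirror images too. When $N=n$, only the core is present.

Combine Proposition~\ref{prop:l4} with~\eqref{eq:Wcore} and Proposition~\ref{prop:edge}. For $p<4$ we get
\[
\sum_{|t|\le N}|h_t|^p\le C_p\Big(\frac s{\sqrt n}\Big)^{p/2}\Big(n^{1-p/4}+\sum_dd^{1-p/4}\log^{p/2}(en/d)\Big)\le C_p'\,n\Big(\frac sn\Big)^{p/2},
\]
because $d$ runs over powers of two. For $p=4$, there are $O(\ell)$ intervals, each with Wiener norm $O(s\ell/\sqrt n)$. This gives $|h|_{N,4}^4\lesssim s^2\ell^5/n^2$. Next, $|h_t|$ is bounded by both the local Wiener norm and the scan norm, so
\[
|h|_{N,\infty}^2\lesssim\ell^2\min\{s^2/n,\,1\}=\ell^2\,sm/n.
\]
For $4<p<\infty$, use $|h|_{N,p}\le|h|_{N,4}^{4/p}\,|h|_{N,\infty}^{1-4/p}$. \qed

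\section{Statistical guarantees}\label{sec:stat}

\paragraph{Roadmap.}
Section~\ref{sec:minimax} gives the two halves of Theorem~\ref{th:main}. Section~\ref{sec:comp} treats computation. All proofs are in Section~\ref{sec:proofs}.

\subsection{Minimax estimation}\label{sec:minimax}

Let $(X,N)$ be either $(\XX_s,n)$ or $(\HH_s,2n)$. Choose $\widehat x\in X$ such that
\begin{equation}\label{eq:est}
\|y-\widehat x\|_\star\le2\inf_{x'\in X}\|y-x'\|_\star .
\end{equation}
The infimum is positive almost surely, since a Hankel determinant of order $s+1$ vanishes on $X$. So a measurable choice can be made from a countable dense subset.

\begin{theorem}\label{th:upper}
Let $1\le s\le n/2$ and $x\in X$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\widehat x-x|_{N,p}^2\lesssim\gamma_p\,\frac{\sigma^2s}{n}\,\big(\ell+\log(1/\delta)\big)
\qquad\text{simultaneously for all }p\in[2,\infty],
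\]
where $\gamma_p$ is given by~\eqref{eq:gamma}.
\end{theorem}

\begin{theorem}\label{th:lower}
For $1\le s\le n/2$ and $p\in[2,\infty]$,
\[
\Risk^\star_{n,p}(\HH_s)\gtrsim\frac{\sigma^2s}{n}\,\max\big\{\log(en/s),\ m^{1-4/p}\big\}.
\]
\end{theorem}

Integrating the first result over $\delta$ gives the upper bounds of Theorem~\ref{th:main}. The second gives the lower bounds, because $\HH_s\subset\XX_s$ and $|h|_{n,p}^2\le2|h|_{2n,p}^2$.

\begin{remark}
For arbitrary roots, the restriction to the core cannot be dropped. As $w\to0$, the solutions of $(1-w\Delta)^sx=0$ approximate every vector supported on the first $s$ points of the domain. The risk on the whole domain is then of order at least $\sigma^2(s/n)^{2/p}$, even when the subspace is known.
\end{remark}

\subsection{Tractable estimation and its limits}\label{sec:comp}

We first record that the interpolation rate is tractable. The estimator is the uniform-fit estimator of~\cite{JN1}, with constraints taken from~\eqref{eq:chr-prop}. Let $n'=\lfloor n/2\rfloor$ and $J=[n+n']_\pm$. Put $\widetilde x=\widehat\phi*y$, where $\widehat\phi$ solves
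\begin{equation}\label{eq:sdp}
\min\Big\{\|(y-\phi*y)_J\|_{L^\infty}:\ \ \operatorname{supp}\phi\subseteq[n']_\pm,\ \ 0\le\phi\le1\text{ on }\T,\ \ \int_\T\phi\le\frac s{n'+1}\Big\}.
\end{equation}
This is a semidefinite program of size polynomial in $n$.

\begin{proposition}\label{prop:sdp}
For $1\le s\le n/2$, $x\in\XX_s$ and $p\in[2,\infty]$, one has
$\E|\widetilde x-x|_{n,p}^2\lesssim\sigma^2s^{2-2/p}\ell^3/n$.
\end{proposition}

To state the converse, we use the usual multi-sample form of a Gaussian model (see~\cite{BBHLS}). Observing~\eqref{eq:obs} is equivalent to observing $M$ independent copies of $x+\sqrt M\sigma\xi$. A \emph{statistical query} is a function $q:\C^{4n+1}\to[0,1]$. Write $q_x=\E\,q(x+\sqrt M\sigma\xi)$. The oracle $\mathrm{VSTAT}(M)$ of~\cite{FGRVX} may answer with any number within
\[
\max\big\{1/M,\ \sqrt{q_x(1-q_x)/M}\big\}
\]
of $q_x$. Algorithms may be adaptive and randomized, and only their number of queries is restricted.

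\begin{theorem}\label{th:barrier}
For all $\eta,\varepsilon\in(0,1/2)$ there are $c,n_0>0$ with the following property. Let $n\ge n_0$ and $n^\eta\le s\le\sqrt n$, and put $\rho_p^2=\sigma^2s^{2-2/p-\varepsilon}/n$. Then there is a distribution $\pi$ on $\{x\in\HH_s:\|x\|_2\le\sigma s\}$ such that:
\begin{enumerate}
\item[(a)] Almost surely, $|x|_{n,p}\ge\rho_p$ for all $p\in[2,\infty]$.
\item[(b)] Let $M\ge n^2$. For each query $q$, the pure-noise value $q_0$ is a valid answer for $x$ with $\pi$-probability at least $1-n^{-2c\log n}$. Consequently, for every $p$, every estimator making at most $n^{c\log n}$ queries has $\E|\widehat x-x|_{n,p}^2\ge\rho_p^2/8$ for some valid oracle and some $x\in\HH_s$ with $\|x\|_2\le\sigma s$.
\item[(c)] Every real polynomial $Q$ in $(\Re y,\Im y)$ of degree at most $c\log n$ satisfies
\[
|\E_\pi Q-\E_0Q|\le n^{-c}\sqrt{\operatorname{Var}_0Q},
\]
where the subscripts refer to~\eqref{eq:obs} with $x\sim\pi$ and with $x=0$.
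\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
By (a), an estimator with risk $o(\rho_p^2)$ distinguishes $x\sim\pi$ from $x=0$: compare $|\widehat x|_{n,p}$ with $\rho_p/2$. For $2<p<\infty$ and small $\varepsilon$, the estimator~\eqref{eq:est} does so. Up to $s^\varepsilon$ and logarithms, the ratio of $\rho_p^2$ to the minimax risk is $s^{\min\{1-2/p,\,2/p\}}$. It is largest at $p=4$ and disappears at $p=2$ and $p=\infty$.

The signals under $\pi$ are quasi-periodic, with $\Theta(\log n)$ random fundamental frequencies. Their periodogram is typically far below the noise level, so atomic soft thresholding~\cite{TBR}, tuned to suppress the noise, returns zero on them. We regard (b) and (c) as evidence of hardness, not as a proof of it. In particular, the degree in (c) is only logarithmic, and low-degree predictions have known exceptions~\cite{BHJK}.

\section{Proofs of statistical results}\label{sec:proofs}

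\subsection{Proof of Theorem~\ref{th:upper}}

We use Warren's theorem~\cite{War}, in the following form (see~\cite{GJ}): $M$ real polynomials of degree at most $D$ in $v$ variables realize at most $(8eDM)^v$ sign vectors in $\{-1,0,1\}^M$.

For $|t|\le2n$, the expression $\sum_{j\le k}\cos(\omega_jt+\beta_j)-b$ is a polynomial of degree at most $2n+1$ in the $4k+1$ variables $\cos\omega_j,\sin\omega_j,\cos\beta_j,\sin\beta_j,b$. There are at most $(4n+1)^2$ intervals. Hence $|\mathcal S_k|\le e^{C_0k\ell}$ for an absolute constant $C_0$.

For a fixed set $S$, the variable $|\sum_{t\in S}\xi_t|^2/|S|$ is standard exponential. By the union bound,
\begin{equation}\label{eq:noise}
\Prob\big\{\|\xi\|_\star^2>C_0\ell+1+u\big\}\le\sum_{k\ge1}e^{-k(1+u)}\le e^{-u}\qquad(u\ge0).
\end{equation}
By~\eqref{eq:est}, the error $h=\widehat x-x$ satisfies $\|h\|_\star\le3\sigma\|\xi\|_\star$. It is annihilated by the product of the two characteristic polynomials, so it lies in $\XX_{2s}$ or $\HH_{2s}$, respectively. Apply Theorem~\ref{th:ineq} with $2s$ in place of $s$, which changes $m$ by at most a factor of two. \qed

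\subsection{Proof of Theorem~\ref{th:lower}}

\step{1} Consider the signals of period $2n+1$ with at most $s$ nonzero Fourier coefficients. The data are contained in two noisy copies of one period. By Parseval's identity, estimation in $\ell_2$ on the core is then at least as hard as estimating an $s$-sparse vector in $\C^{2n+1}$ at noise variance $\sigma^2/2$. The minimax squared error in that problem is of order $\sigma^2s\log(en/s)$; see~\cite{Ver}. Since $|h|_{n,p}\ge|h|_{n,2}$, the first bound follows.

\step{2} For the second bound, put $m_0=\lfloor m\rfloor$, $k=\lfloor s/m_0\rfloor$ and $T=km_0^2$. Then $sm_0/2\le T\le n$. Let $v_0,\dots,v_{k-1}$ be uniform signs. For $0\le r<k$ and $0\le b<m_0$, let $j_{r,b}$ be uniform on $\{bm_0,\dots,(b+1)m_0-1\}$. Take all these variables independent, and set
\[
x_t=\frac a{\sqrt T}\sum_{r=0}^{k-1}v_r\sum_{b=0}^{m_0-1}\exp\big(2\pi i\,(r+kj_{r,b})\,t/T\big).
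\]
This signal has period $T$ and $km_0\le s$ frequencies.

The domain is covered by $M=\lceil(4n+1)/T\rceil\le6n/T$ periods, and we let the statistician observe all of them in full. The unitary Fourier transform of the averaged period is then sufficient. It equals $\theta+\sigma'\xi'$, where $\sigma'=\sigma/\sqrt M$ and $\xi'$ is standard noise. The vector $\theta$ has entries $av_r$ at the positions $r+kj_{r,b}$ and zeros elsewhere. Choose $a=\sigma'/4$.

\step{3} The sign $v_r$ affects only the coordinates congruent to $r$ modulo $k$. The other coordinates are independent of these and of $v_r$. Let $P_\pm$ be the law of the former coordinates given $v_r=\pm1$, and let $P_0$ be their law under pure noise. The $m_0$ blocks indexed by $b$ are independent, so
\[
1+\chi^2(P_\pm,P_0)=\Big(1+\frac{e^{2a^2/\sigma'^2}-1}{m_0}\Big)^{m_0}\le\exp(e^{1/8}-1)\le\frac54 .
\]
Hence $\mathrm{TV}(P_+,P_-)\le1/2$, and every estimator of $v_r$ has mean-squared error at least $1/4$.

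\step{4} At the instants $t=m_0^2\tau$, the signal does not depend on the $j_{r,b}$:
\[
x_{m_0^2\tau}=\frac a{\sqrt k}\sum_{r=0}^{k-1}v_re^{2\pi ir\tau/k}.
\]
Each period contains $k$ such instants, and the values there are a unitary image of $av$. By step $3^o$, the expected squared error averaged over these instants is at least $a^2/4$.

The core contains at least $(2n+1)/(2T)$ disjoint periods. Their special instants make up a fraction at least $1/(2m_0^2)$ of the core. By Jensen's inequality on this set of instants,
\[
\E|\widehat x-x|_{n,p}^2\ge(2m_0^2)^{-2/p}\,\frac{a^2}4\gtrsim\frac{\sigma^2T}n\,m_0^{-4/p}\gtrsim\frac{\sigma^2s}n\,m^{1-4/p}.\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:sdp}}

Extend $\xi$ by zero and put $\Xi=\|\xi\|_{L^\infty}$. By~\eqref{eq:basic} and~\eqref{eq:noise}, $\E\,\Xi^2\lesssim n\ell$. For feasible $\phi$, the function $(\xi-\phi*\xi)_J$ is a partial Fourier sum of $(1-\phi(z))\xi(z)$. By the bound on Lebesgue constants, its supremum is $O(\ell\Xi)$.

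The Christoffel filter $\varphi$ of the subspace containing $x$, built with $n'$ in place of $n$, is feasible and reproduces $x$. So the optimal value of~\eqref{eq:sdp} is $O(\sigma\ell\Xi)$. It follows that $g=x-\widehat\phi*x$ satisfies $\|g_J\|_{L^\infty}\lesssim\sigma\ell\Xi$.

By shift-invariance, $\varphi$ also reproduces $g$. Hence, on the core, $x-\widetilde x$ coincides with
\[
h:=\varphi*g_J-\sigma\,\widehat\phi*\xi .
\]
On $\T$ we have $|h(z)|\lesssim\sigma\ell\Xi\,(\varphi(z)+\widehat\phi(z))$. Therefore
\[
|h|_{n,2}^2\le\frac{\|h\|_{L^2}^2}{2n+1}\lesssim(\sigma\ell\Xi)^2\frac s{n^2},
\qquad
|h|_{n,\infty}^2\le\|h\|_{L^1}^2\lesssim(\sigma\ell\Xi)^2\frac{s^2}{n^2}.
\]
Interpolate and take expectations. \qed

\subsection{Proof of Theorem~\ref{th:barrier}}

\step{1} \emph{Construction.} Put
\[
L=\lceil2^{8/\varepsilon}\rceil,\qquad d=\lfloor\log_Ls\rfloor,\qquad r=\lceil\varepsilon d/16\rceil,\qquad B=\{0,\dots,L-1\}^d .
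\]
Throughout, $n$ is large in terms of $\eta$ and $\varepsilon$. Then $L^r\ge n^{c_1}$ and $L^{-r^2}\le n^{-c_1\log n}$ for some $c_1=c_1(\eta,\varepsilon)>0$.

Let $\mathbf e_\omega$ be the sequence $(4n+1)^{-1/2}e^{i\omega t}$, which has unit norm on the domain. Take independent uniform angles $\alpha_0,\dots,\alpha_d$ and set
\[
\omega_\kappa=\alpha_0+\sum_{j=1}^d\kappa_j\alpha_j\quad(\kappa\in B),
\qquad v=\sum_{\kappa\in B}\mathbf e_{\omega_\kappa},
\qquad x=\sigma L^{-2r}v .
\]
Since $|B|\le s$, we have $x\in\HH_s$ and $\|x\|_2\le\sigma L^{-2r}s$.

\step{2} \emph{Proof of (a).} We have
\[
|v_t|=(4n+1)^{-1/2}\prod_{j=1}^d\Big|\sum_{k=0}^{L-1}e^{ik\alpha_jt}\Big|.
\]
A factor is at least $L/2$ when $\alpha_jt$ lies within $\pi/L$ of $2\pi\Z$. For each integer $t$, these events are independent and have probability at least $1/L$ each.

Let $Y$ be the fraction of $t\in[n]_\pm$ with $|v_t|\ge(4n+1)^{-1/2}(L/2)^d$. Then $\E Y\ge1/s$ and $Y\le1$. So the event $\mathcal E=\{Y\ge1/(2s)\}$ has probability at least $1/(2s)$. Define the prior $\pi$ as the law of $x$ given $\mathcal E$. This conditioning multiplies probabilities by at most $2s$.

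Our parameters satisfy $L^d\ge s/L$, $4^d\le s^{\varepsilon/4}$ and $L^{4r}\le L^4s^{\varepsilon/4}$. Hence, on $\mathcal E$,
\[
|x|_{n,p}^2\ge\frac{\sigma^2L^{-4r}(L/2)^{2d}}{4n+1}\,(2s)^{-2/p}\ge\frac{\sigma^2s^{2-2/p-\varepsilon/2}}{10L^6n}\ge\rho_p^2 .
\]

\step{3} \emph{A tail bound.} Let $G$ be a function on the circle with $0\le G\le K$ and $s\int_\T G\le K$. We claim that, before conditioning,
\begin{equation}\label{eq:tail}
\Prob\Big\{\sum_{\kappa\in B}G(\omega_\kappa)\ge2KL^r\Big\}\le L^{-r^2}.
\end{equation}
We may take $K=1$. Let $V$ be the sum of $\prod_{i=1}^rG(\omega_{\kappa^i})$ over all ordered, affinely independent tuples $(\kappa^1,\dots,\kappa^r)$ in $B$. For such a tuple, the integer vectors $(1,\kappa^i)$ are linearly independent. The angles $\omega_{\kappa^i}$ are therefore independent and uniform, and $\E V\le(s\int_\T G)^r\le1$.

An affine subspace of dimension $j$ contains at most $L^j$ points of $B$, since it projects injectively onto some $j$ coordinates. Suppose the event in~\eqref{eq:tail} occurs, and choose the points of a tuple one at a time. At each step, the points outside the affine hull of the previous ones have total $G$-weight at least $L^r$. Thus $V\ge L^{r^2}$, and Markov's inequality proves~\eqref{eq:tail}.

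For a unit vector $g$, the function $G(\omega)=|\langle g,\mathbf e_\omega\rangle|$ satisfies $G\le1$ and $\int_\T G\le(4n+1)^{-1/2}\le1/s$. Hence
\begin{equation}\label{eq:template}
\Prob\{|\langle g,v\rangle|\ge2L^r\}\le L^{-r^2}.
\end{equation}

\step{4} \emph{Proof of (b).} Put $\mu=x/(\sigma\sqrt M)$ and $w=2\|\mu\|_2^2$. Since $s^2\le n\le\sqrt M$, we have $w\le2L^{-4r}/\sqrt M\le1$. The likelihood ratio of one sample with respect to pure noise is $\Lambda=\exp(2\Re\langle\mu,\xi\rangle-\|\mu\|_2^2)$, and
\[
\E\big(\Lambda-1-2\Re\langle\mu,\xi\rangle\big)^2=e^w-1-w\le w^2 .
\]
Let $\tau^2\le q_0(1-q_0)$ be the variance of $q$ under pure noise. By Bessel's inequality, the vector $\E[(q(\sqrt M\sigma\xi)-q_0)\xi]$ has norm at most $\tau$. Let $g$ be a unit vector parallel to it. Then
\[
|q_x-q_0|\le\tau\big(2|\langle g,\mu\rangle|+w\big).
\]
Outside the event in~\eqref{eq:template}, the right side is at most $6L^{-r}\tau/\sqrt M\le\tau/(2\sqrt M)$. Since $\tau^2\le q_x(1-q_x)+|q_x-q_0|$, it follows that $q_0$ is a valid answer. The exceptional event has $\pi$-probability at most $2sL^{-r^2}$, which is at most $n^{-2c\log n}$ for small $c$.

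Now let the oracle answer $q_0$ whenever this is valid, and $q_x$ otherwise. Fix the internal randomness of the estimator, and let $\widehat x^0$ be its output when $x=0$. Apply the union bound to the queries of that run. With $\pi$-probability at least $1/2$, the output for $x$ is also $\widehat x^0$. In that case (a) gives
\[
|\widehat x^0|_{n,p}^2+|\widehat x^0-x|_{n,p}^2\ge\rho_p^2/2 .
\]
Averaging, the risk at $0$ and the $\pi$-average of the risk sum to at least $\rho_p^2/4$. This proves (b).

\step{5} \emph{Proof of (c).} We use the formula for the low-degree likelihood ratio in an additive Gaussian model \cite[Thm.~2.6]{KWB}. For independent $x,x'\sim\pi$, it reads
\begin{equation}\label{eq:ldlr}
\sup_{1\le\deg Q\le D}\frac{(\E_\pi Q-\E_0Q)^2}{\operatorname{Var}_0Q}
=\E\sum_{j=1}^D\frac1{j!}\Big(\frac{2\Re\langle x,x'\rangle}{\sigma^2}\Big)^j .
\end{equation}
Let $v,v'$ be independent copies before conditioning, and put $G(\omega)=|\langle v',\mathbf e_\omega\rangle|$. This is the modulus of a trigonometric polynomial of degree $2n$. By Bernstein's inequality, its supremum is at most twice its maximum over $13n$ equispaced points. So by~\eqref{eq:template}, $G\le4L^r$ except with probability $13nL^{-r^2}$. The $L^1$-bound for the Dirichlet kernel gives $s\int_\T G\lesssim s^2\ell/n\le\ell$, so $s\int_\T G\le4L^r$.

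Apply~\eqref{eq:tail} with $K=4L^r$, conditionally on $v'$. We obtain $|\langle v,v'\rangle|\le8L^{2r}$ except with probability $14nL^{-r^2}$. Conditioning both copies on $\mathcal E$ multiplies this probability by at most $4s^2\le4n$. Moreover, $|\langle x,x'\rangle|\le\sigma^2n$ always. So~\eqref{eq:ldlr} is at most
\[
\exp(16L^{-2r})-1+56\,n^2L^{-r^2}D(2n)^D .
\]
For $D\le c\log n$ and small enough $c$, this is at most $n^{-2c}$. \qed

\appendix

\section{Smoothness of the spectral factor}\label{apx}

We prove Proposition~\ref{prop:smooth}. Functions on $\T$ are written as functions of the angle $\theta$, and $|J|$ now denotes the length of an arc. Put $u=-\log|F|\ge0$. A polynomial with no zeros in the open disk is outer. Hence $F=\exp(-u-i\widetilde u)$ almost everywhere, where $\widetilde u$ is the conjugate function. We split $u$ into pieces supported on arcs and estimate the corresponding factors of $F$ separately.

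\step{1} \emph{Good and bad cells.} Divide the circle into $n$ equal closed arcs, called cells, and put $\beta_J=\max_J\varphi$. By~\eqref{eq:chr-prop} and Bernstein's inequality in $L^1$,
\begin{equation}\label{eq:cells}
\sum_{\text{cells }J}\beta_J\le\frac n{2\pi}\int_{-\pi}^\pi\varphi\,d\theta+\int_{-\pi}^\pi|\varphi'|\,d\theta\le8s .
\end{equation}
Call a cell \emph{good} if $\beta_J\le1/2$, and \emph{bad} otherwise. There are at most $16s$ bad cells. If all cells are bad, then $n\le16s$ and the proposition follows from $|F|\le1$. Otherwise, merge consecutive bad cells into maximal \emph{runs}. On a good cell,
\begin{equation}\label{eq:good}
u=-\tfrac12\log(1-\varphi)\le\beta_J .
\end{equation}

\step{2} \emph{The mass of a run.} Write $U_J=\int_Ju\,d\theta$. We claim that every run satisfies
\begin{equation}\label{eq:run}
U_J\lesssim n|J|^2 .
\end{equation}
The function $v(w)=-\log|F(e^{iw})|$ is superharmonic on $\C$. It is nonnegative and harmonic in the upper half-plane. Since $\deg F\le n$, it satisfies $v(w)\ge-n|\Im w|$ everywhere.

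An endpoint $\theta_0$ of $J$ lies in a good cell, so $v(\theta_0)\le1$. On the circle $|w-\theta_0|=|J|$, the function $v+n|J|$ is therefore nonnegative, with mean at most $1+n|J|$. One third of this circle has $\Im w\ge|J|/2$. That part contains a point $w_1$ with $v(w_1)\le3(1+n|J|)$. By the Poisson representation,
\[
v(w_1)\ge\frac1\pi\int_J\frac{\Im w_1}{|w_1-\theta|^2}\,u(\theta)\,d\theta\ge\frac{U_J}{8\pi|J|}.
\]
Since $n|J|\ge2\pi$, this proves~\eqref{eq:run}.

\step{3} \emph{One factor.} Let $J$ be a good cell or a run. Put $u_J=u\mathbf 1_J$, and let $F_J=\exp(-u_J-i\widetilde u_J)$ be the corresponding outer function. Then $|F_J|\le1$ and $F=\prod_JF_J$. Hence
\[
\int_{-\pi}^\pi|F(\theta+\eta)-F(\theta)|\,d\theta\le\sum_J\delta_J,
\qquad
\delta_J:=\int_{-\pi}^\pi|F_J(\theta+\eta)-F_J(\theta)|\,d\theta .
\]
Rotate so that $J$ is centered at $0$, and put $\rho=|J|+|\eta|$. By the trivial bound and Cauchy--Schwarz, the part of $\delta_J$ with $|\theta|\le2\rho$ is
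\begin{equation}\label{eq:near}
\lesssim\ \min\big\{\rho,\ \sqrt\rho\,\|F_J-1\|_{L^2}\big\}.
\end{equation}
For $2\rho<|\theta|\le\pi$, the arc from $\theta$ to $\theta+\eta$ stays at distance at least $|\theta|/2$ from $J$. On that arc $u_J=0$, and the function
\[
\widetilde u_J(\cdot)=\frac1{2\pi}\int_Ju(\tau)\cot\frac{\cdot-\tau}2\,d\tau
\]
has derivative $O(U_J/\theta^2)$. So the remaining part of $\delta_J$ is
\begin{equation}\label{eq:far}
\lesssim\ \int_{2\rho}^\infty\min\Big\{1,\frac{U_J|\eta|}{\theta^2}\Big\}\,d\theta\ \lesssim\ \min\big\{U_J,\ \sqrt{U_J|\eta|}\big\}.
\end{equation}

\step{4} \emph{Summation.} Put $\zeta=\sqrt{(|\eta|+1/n)/n}$, so that $\zeta\ge1/n$.

Let $J$ be a good cell. We have $|e^{-w}-1|\le|w|$ for $\Re w\ge0$, and conjugation is a contraction in $L^2$. So~\eqref{eq:good} gives $\|F_J-1\|_{L^2}\lesssim\beta_J/\sqrt n$ and $U_J\lesssim\beta_J/n$. By~\eqref{eq:near} and~\eqref{eq:far}, $\delta_J\lesssim\beta_J\zeta$.

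Let $J$ be a run of $k_J$ cells. The mean of $F_J$ over $\T$ is its value at the center of the disk, namely $e^{-U_J/(2\pi)}$. Therefore
\[
\|F_J-1\|_{L^2}^2\le2\big(1-e^{-U_J/(2\pi)}\big)\le U_J .
\]
Use the first bound in~\eqref{eq:near} when $|\eta|\le|J|$, and the second otherwise. Together with~\eqref{eq:far} and~\eqref{eq:run}, this gives
\[
\delta_J\lesssim|J|+\sqrt{U_J|\eta|}\lesssim k_J\,\zeta .
\]
By~\eqref{eq:cells}, the $\beta_J$ sum to at most $8s$ and the $k_J$ sum to at most $16s$. Hence $\sum_J\delta_J\lesssim s\zeta$, as required. \qed

\end{document}
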